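# A Sharp Remainder in the Berry-Esseen Bound for Nonlinear Statistics with Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $W$ be a centered function of $n$ independent random variables, with variance $\sigma^2>0$ and differences bounded by $c_1,\dots,c_n$. The Berry-Esseen bound of Dung, Thao and Hieu consists of a fluctuation term for Chatterjee's statistic $T$ and the remainder $\sigma^{-3}\sum c_j^3$. We show that, up to numerical constants, the remainder can be replaced by $\sigma^{-3/2}(\sum c_j^6)^{1/4}$ when $T$ is conditioned on the sample. Conditioning on $W$ alone costs the fourth root of a logarithm. For $c_j=1$, concentration of $T/\sigma^2$ in $L^1$ therefore implies a central limit theorem as soon as $\sigma/n^{1/6}\to\infty$. Examples with equal $c_j$ show that this threshold and the order of the logarithm-free remainder are best possible.

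**Keywords** Berry-Esseen bound, bounded differences, Stein's method, Hoeffding decomposition.

**AMS 2010 subject classifications** 60F05, 60E15.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random elements of a measurable space $\mathcal X$, with laws $\mu_1,\dots,\mu_n$, and put $X=(X_1,\dots,X_n)$. We study the normal approximation of a statistic
$$W=f(X),\qquad EW=0,\qquad 0<\sigma^2:=\mathrm{Var}(W)<\infty .$$
The error is measured by $d_K(\sigma^{-1}W,Z)=\sup_z|P(\sigma^{-1}W\le z)-\Phi(z)|$, where $Z$ is standard normal with distribution function $\Phi$.

Take an independent copy $X'$ of $X$. For $A\subseteq[n]=\{1,\dots,n\}$, let $X^A$ be obtained from $X$ by substituting $X_i'$ for $X_i$ whenever $i\in A$, and abbreviate $X^{\{j\}}$ to $X^j$. For $j\notin A$, set $\Delta_jf(X^A)=f(X^A)-f(X^{A\cup\{j\}})$, and write $\Delta_jf$ when $A=\emptyset$. Chatterjee [3] introduced
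$$T=\frac12\sum_{j=1}^n\sum_{A\not\ni j}\omega_A\,\Delta_jf\,\Delta_jf(X^A),\qquad \omega_A=\frac1{\binom n{|A|}(n-|A|)},$$
which has mean $\sigma^2$. We measure its fluctuations by
$$\tau_W=E\big|\sigma^{-2}E[T|W]-1\big|,\qquad \tau_X=E\big|\sigma^{-2}E[T|X]-1\big| .$$
Thus $\tau_W\le\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}$ and $\tau_W\le\tau_X\le\sigma^{-2}\sqrt{\mathrm{Var}(E[T|X])}$. Applications usually estimate $\mathrm{Var}(E[T|X])$ or $\mathrm{Var}(T)$, and so control both quantities.

**Definition 1.1.** The statistic $W$ has *bounded differences* with constants $c_1,\dots,c_n$ if $|\Delta_jf|\le c_j$ almost surely for every $j$.

Chatterjee [3] bounded the Wasserstein distance in terms of $T$ and third moments of the differences. Lachièze-Rey and Peccati [11] obtained a Kolmogorov bound which also contains the variance of a second statistic $T'$. Under bounded differences, Dung, Thao and Hieu [9] removed $T'$ and proved
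$$d_K(\sigma^{-1}W,Z)\le\frac2{\sigma^2}\sqrt{\mathrm{Var}(E[T|W])}+\frac5{\sigma^3}\sum_{j=1}^nc_j^3. \tag{1}$$
The Kolmogorov bounds in [7, 12, 13, 14] allow unbounded differences, but involve further model-dependent terms, such as analogues of $T'$. In the Wasserstein distance, Theorem 2.8 of Döbler [6] yields the remainder $\sigma^{-2}(\sum c_j^4)^{1/2}$. When all $c_j=1$, the remainder in (1) is small for $\sigma\gg n^{1/3}$, and Döbler's is small for $\sigma\gg n^{1/4}$.

We ask how small the remainder can be if only the $c_j$, the variance and the fluctuations of $T$ are known. Theorem 2.1 gives
$$d_K(\sigma^{-1}W,Z)\le3\tau_X+\frac{16}{\sigma^{3/2}}\Big(\sum_{j=1}^nc_j^6\Big)^{1/4}.$$
For $c_j=1$, this replaces $n/\sigma^3$ by $n^{1/4}/\sigma^{3/2}$. The ratio of the new order to the old one is $(\sigma^2/n)^{3/4}$. It is at most one by the Efron-Stein inequality, and it tends to zero whenever $\sigma^2=o(n)$. Theorem 2.2 is a version with $\tau_W$. It loses the fourth root of a logarithm and, up to numerical constants, contains (1) for arbitrary $c_j$.

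For $c_j=1$ we also prove that the order $n^{1/4}/\sigma^{3/2}$ is attained throughout the range $n^{1/6}\ll\sigma\ll n^{1/2}$. Moreover, for every fixed $K$, asymptotic normality can fail although $\tau_X\to0$ and $\sigma\ge Kn^{1/6}$. We do not determine whether the logarithm in Theorem 2.2 is necessary, and we claim no optimality for unequal $c_j$.

Section 2 contains the auxiliary lemmas, the two theorems with their proofs, and the examples.

## 2. The main results

We use Stein's method together with several known tools. The operators $\Gamma$ and $M$ below come from Malliavin calculus on product spaces, where $M$ is written $-L^{-1}$; see [8] and its references. The Cauchy-Schwarz treatment of $\Delta_jMf$ follows [6]. Gaining one power of the increment by exchangeability is an idea used by Fang and Koike [10] for smooth and Wasserstein distances. The function $G$ in Lemma 2.3 plays the role of the test function in the concentration inequality approach [4, Chapter 3]. The additional ingredient is a *random* smoothing width, adapted to the size of $(\Delta_jMf)_j$.

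We identify a function $g$ with $g(X)$. For $g\in L^2$ with Hoeffding decomposition $g=\sum_{B\subseteq[n]}g_B$, and for $h\in L^2$, put
$$Mg=\sum_{B\ne\emptyset}\frac{g_B}{|B|},\qquad \Gamma(g,h)=\frac12\sum_{j=1}^nE[\Delta_jg\,\Delta_jh\,|X],$$
and write $\Gamma(g)=\Gamma(g,g)$ and $V_g=\Gamma(Mg)^{1/2}$. Part (i) of the first lemma is a form of Lemma 2.3 in [3]. Part (iii) is a product-space version of the reverse Poincaré argument [1, Section 4.7].

**Lemma 2.1**
*Let $g,h\in L^2$.*

*(i) We have $\mathrm{Cov}(g,h)=E\Gamma(Mg,h)$ and $E[T|X]=\Gamma(Mf,f)$. Under bounded differences, $|\Delta_jMf|\le c_j$.*

*(ii) $EV_g^2\le\mathrm{Var}(g)$ and $E\Gamma(V_g)\le\mathrm{Var}(g)$.*

*(iii) If $|g|\le\kappa$, then $V_g\le\pi\kappa/\sqrt2$ almost surely.*

*Proof*
(i) Orthogonality gives $E\Gamma(g,h)=\sum_B|B|E[g_Bh_B]$, and the covariance formula follows. For $j\in B$ and $j\notin A$,
$$E[\Delta_jg_B(X^A)|X,X_j']=\mathbf 1_{\{A\cap B=\emptyset\}}\Delta_jg_B .$$
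Since $\omega_A=\int_0^1(1-t)^{|A|}t^{n-1-|A|}dt$, we have $\sum_{A\cap B=\emptyset}\omega_A=\int_0^1t^{|B|-1}dt=1/|B|$. Hence
$$\Delta_jMg=\sum_{A\not\ni j}\omega_AE[\Delta_jg(X^A)|X,X_j'],\qquad\sum_{A\not\ni j}\omega_A=1. \tag{2}$$
This proves the other two assertions.

(ii) Put $u=Mg$. First, $EV_g^2=\sum_{B\neq\emptyset}Eg_B^2/|B|\le\mathrm{Var}(g)$. Next, $V_g(x)$ is the norm in $\bigoplus_jL^2(\mu_j)$ of the vector whose $j$-th entry is
$$y\mapsto2^{-1/2}\big(u(x)-u(x_1,\dots,x_{j-1},y,x_{j+1},\dots,x_n)\big).$$
The triangle inequality in this space gives
$$\begin{aligned}E(\Delta_kV_g)^2&\le\frac12E(\Delta_ku)^2+\frac12\sum_{j\ne k}E\big(u(X)-u(X^j)-u(X^k)+u(X^{\{j,k\}})\big)^2\\&=\sum_{B\ni k}(2|B|-1)Eu_B^2 .\end{aligned}$$
Summing over $k$ yields $E\Gamma(V_g)\le\sum_B|B|^2Eu_B^2=\mathrm{Var}(g)$.

(iii) Condition on $X=x$. For $0<t<1$, let $Y$ have independent coordinates with laws $t\delta_{x_k}+(1-t)\mu_k$, and put $q_{j,t}(y)=Eg(Y_1,\dots,Y_{j-1},y,Y_{j+1},\dots,Y_n)$. By (2),
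$$\Delta_jMg=\int_0^1\big(q_{j,t}(x_j)-q_{j,t}(X_j')\big)dt .$$
The centered variables $q_{j,t}(Y_j)-Eg(Y)$ are the first-order Hoeffding components of $g(Y)$. Therefore
$$\kappa^2\ge\sum_j\mathrm{Var}(q_{j,t}(Y_j))\ge t(1-t)\sum_j\int\big(q_{j,t}(x_j)-q_{j,t}(y)\big)^2\mu_j(dy).$$
Minkowski's inequality now gives $V_g\le\frac\kappa{\sqrt2}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{\pi\kappa}{\sqrt2}$. □

Fix $z\in\mathbb R$ and set $r(w,\alpha)=\sqrt{(w-z)^2+\alpha^2}$ on $\mathbb R\times(0,\infty)$. Subscripts on functions of $(w,\alpha)$ denote partial derivatives. Call $\Psi$ *$a$-admissible* if $\Psi$ and $\Psi_w$ are $C^1$, each $\Psi_{ww}(\cdot,\alpha)$ is Lipschitz, all values of $\Psi_w$ lie in one interval of length $1$ containing $0$, and
$$|\Psi_\alpha|\le a,\qquad|\Psi_{w\alpha}|\le1/r,\qquad|\Psi_{www}|\le8/r^2 .$$
The last bound is required for every $\alpha$ and almost every $w$.

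**Lemma 2.2**
*Let $\Psi$ be $a$-admissible. For any two points $(w,\alpha)$ and $(w',\alpha')$, with $\delta=w-w'$ and $r=r(w,\alpha)$,*
$$\Big|\Psi(w,\alpha)-\Psi(w',\alpha')-\frac\delta2\big(\Psi_w(w,\alpha)+\Psi_w(w',\alpha')\big)\Big|\le(a+1)|\alpha-\alpha'|+\min\Big\{|\delta|,\frac{4|\delta|^3}{r^2}\Big\}.$$

*Proof*
Put $\eta=|\alpha-\alpha'|$. Replacing $\Psi(w',\alpha')$ by $\Psi(w',\alpha)$ costs at most $a\eta$. What remains is $\delta$ times a difference of two averages of $\Psi_w$, so its modulus is at most $|\delta|$. This settles the case $|\delta|\ge r/2$.

Suppose that $|\delta|<r/2$. We claim that
$$\frac{|\delta|}2|\Psi_w(w',\alpha')-\Psi_w(w',\alpha)|\le\eta .$$
This is clear if $\eta\ge|\delta|/2$. Otherwise $r(w',s)\ge r-|\delta|-\eta>|\delta|/2$ for $s$ between $\alpha$ and $\alpha'$, and the claim follows from the bound on $\Psi_{w\alpha}$.

We are left with the error of the trapezoidal rule for $\int_{w'}^w\Psi_w(y,\alpha)dy$. On this segment $r(y,\alpha)\ge r/2$, so the error is at most $\frac{|\delta|^3}{12}\cdot\frac{32}{r^2}\le4|\delta|^3/r^2$. □

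Let $\varphi$ be the bounded solution of Stein's equation $\varphi'(w)-w\varphi(w)=\mathbf 1_{\{w\le z\}}-\Phi(z)$, namely
$$\varphi(w)=\begin{cases}(1-\Phi(z))\int_0^\infty e^{wt-t^2/2}dt,&w\le z,\\[2pt] \Phi(z)\int_0^\infty e^{-wt-t^2/2}dt,&w\ge z.\end{cases} \tag{3}$$
It satisfies $0\le\varphi\le1$ by Lemma 2.3 of [4]. Define
$$F(w,\alpha)=\int_{-1}^1\varphi(w+\alpha s)(1-|s|)\,ds,\qquad G(w,\alpha)=\alpha\arctan\frac{w-z}\alpha .$$

**Lemma 2.3**
*The function $F$ is $\frac16$-admissible and $G$ is $\frac\pi2$-admissible. Moreover, $G_w=\alpha^2/r^2$ and*
$$\big|F_w-wF-\mathbf 1_{\{w\le z\}}+\Phi(z)\big|\le\frac{\alpha^2}{2r^2}+\frac\alpha6. \tag{4}$$

*Proof*
With $y=w-z$ and $\vartheta=\arctan(y/\alpha)$, we compute
$$G_w=\frac{\alpha^2}{r^2},\quad G_\alpha=\vartheta-\sin\vartheta\cos\vartheta,\quad G_{w\alpha}=\frac{2\alpha y^2}{r^4},\quad G_{www}=\frac{\alpha^2(6y^2-2\alpha^2)}{r^6}.$$
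The assertions about $G$ follow.

By (3), there are positive measures $\nu_\pm$ on $(0,\infty)$ such that, for $x>0$,
$$\varphi'(z-x)=\int e^{-tx}\nu_-(dt),\qquad\varphi'(z+x)=-\int e^{-tx}\nu_+(dt). \tag{5}$$
Their masses add up to $\varphi'(z-)-\varphi'(z+)=1$. Thus $\varphi'$ and $F_w$ take values in an interval of length $1$ containing $0$. Pairing $s$ with $-s$ gives $|F_\alpha|\le\int_0^1s(1-s)ds=1/6$. Differentiating the triangular kernel gives
$$F_{w\alpha}=\frac1\alpha\int_{-1}^1\varphi'(w+\alpha s)(2|s|-1)\,ds,\qquad F_{www}=\frac{\varphi'(w+\alpha)-2\varphi'(w)+\varphi'(w-\alpha)}{\alpha^2}.$$

Put $x=|w-z|$ and $q=2\alpha/(x+\alpha)\le2\alpha/r$. We claim that $\varphi'$ oscillates by at most $q$ on $[w-\alpha,w+\alpha]$, and that the last numerator has modulus at most $2q^2$. If $x\le\alpha$, this holds because $q\ge1$. If $x>\alpha$, then
$$e^{-t(x-\alpha)}-e^{-t(x+\alpha)}=\int_{x-\alpha}^{x+\alpha}te^{-ty}dy\le q\int_0^{x+\alpha}te^{-ty}dy\le q,$$
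since the integrand is decreasing. Applying this with $t/2$ gives
$$e^{-t(x-\alpha)}-2e^{-tx}+e^{-t(x+\alpha)}=\big(e^{-t(x-\alpha)/2}-e^{-t(x+\alpha)/2}\big)^2\le q^2 ,$$
and the claim follows from (5). The weight $2|s|-1$ has integral $0$, and its positive part has integral $1/2$. Hence $|F_{w\alpha}|\le q/(2\alpha)\le1/r$, and also $|F_{www}|\le2q^2/\alpha^2\le8/r^2$.

Finally, Stein's equation yields
$$F_w-wF+\Phi(z)=\int_{-1}^1\big(\mathbf 1_{\{w+\alpha s\le z\}}+\alpha s\varphi(w+\alpha s)\big)(1-|s|)\,ds .$$
The integral of the first term differs from $\mathbf 1_{\{w\le z\}}$ by $\frac12(1-x/\alpha)_+^2\le\alpha^2/(2r^2)$. The integral of the second has modulus at most $\alpha/6$. □

**Lemma 2.4**
*Assume $\sigma=1$, and let $\alpha=\alpha(X)>0$ be square integrable. Write $r=r(W,\alpha)$ and*
$$p=E\frac{\alpha^2}{r^2},\qquad R=\frac12\sum_{j=1}^nE\Big[|\Delta_jMf|\min\Big\{|\Delta_jf|,\frac{4|\Delta_jf|^3}{r^2}\Big\}\Big].$$
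*Then, with $\tau=E|E[T|W,\alpha]-1|$ and $\beta=(E\Gamma(\alpha))^{1/2}$,*
$$|P(W\le z)-\Phi(z)|\le3\tau+\Big(\pi+\frac16\Big)\|\alpha\|_2+\Big(\pi+\frac{19}6\Big)\beta+3\Big(R-\frac p2\Big). \tag{6}$$

*Proof*
Let $\Psi$ be $F$ or $G$, with admissibility constant $a$. Regard $\Psi$ and $\Psi_w$ as functions of $X$ by evaluating them at $(f(X),\alpha(X))$. Lemma 2.1(i) gives
$$E[W\Psi]=\frac12\sum_jE[\Delta_jMf\,\Delta_j\Psi].$$
Exchanging $X_j$ and $X_j'$ leaves $\Delta_jMf\,\Delta_jf$ unchanged. Therefore
$$E[T\Psi_w]=\frac12\sum_jE\Big[\Delta_jMf\,\Delta_jf\,\frac{\Psi_w(X)+\Psi_w(X^j)}2\Big].$$
Subtract these identities and apply Lemma 2.2. By the Cauchy-Schwarz inequality and Lemma 2.1(ii), $\frac12\sum_jE|\Delta_jMf\,\Delta_j\alpha|\le\beta$. Since $|\Psi_w|\le1$, we obtain
$$|E[\Psi_w-W\Psi]|\le\tau+(a+1)\beta+R.$$
For $\Psi=F$, this and (4) give
$$|P(W\le z)-\Phi(z)|\le\tau+\frac76\beta+R+\frac p2+\frac16\|\alpha\|_2 .$$
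For $\Psi=G$, using $|G|\le\pi\alpha/2$, it gives
$$0\le\tau+\Big(1+\frac\pi2\Big)\beta+R+\frac\pi2\|\alpha\|_2-p .$$
Adding twice the second inequality to the first proves (6). □

The main result follows by choosing $\alpha$ so that $R\le p/2$.

**Theorem 2.1**
*Let $W=f(X)$ have mean zero, variance $\sigma^2>0$ and bounded differences with constants $c_1,\dots,c_n$. Then*
$$d_K(\sigma^{-1}W,Z)\le3\tau_X+\frac{16}{\sigma^{3/2}}\Big(\sum_{j=1}^nc_j^6\Big)^{1/4} \tag{7}$$
*and*
$$d_K(\sigma^{-1}W,Z)\le3\tau_W+\frac7{\sigma^2}\Big(\sum_{j=1}^nc_j^4\Big)^{1/2}. \tag{8}$$

*Proof*
By scaling, take $\sigma=1$. Put $\rho=(\sum_jc_j^6)^{1/2}$. The conditional Cauchy-Schwarz inequality gives
$$R\le2E\Big[r^{-2}\sum_jc_j^3\,E\big[|\Delta_jMf|\,\big|X\big]\Big]\le2\sqrt2\,\rho\,E\frac{V_f}{r^2}. \tag{9}$$
Choose
$$\alpha=2^{1/4}\sqrt\rho\,(1+V_f).$$
Then $\alpha^2\ge4\sqrt2\rho V_f$, so $R\le p/2$. Lemma 2.1(ii) gives $\|\alpha\|_2\le2\cdot2^{1/4}\sqrt\rho$ and $\beta\le2^{1/4}\sqrt\rho$. Also $\tau\le\tau_X$. The right side of (6) is thus at most
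$$3\tau_X+2^{1/4}\Big(3\pi+\frac72\Big)\sqrt\rho\le3\tau_X+16\sqrt\rho$$
for every $z$. This proves (7).

For (8), take the constant $\alpha=2(\sum_jc_j^4)^{1/2}$, so that $\beta=0$ and $\tau=\tau_W$. Since $|\Delta_jMf|\le c_j$, we have $R\le2\sum_jc_j^4\,Er^{-2}=p/2$. Now apply (6) and note that $2(\pi+\frac16)<7$. □

The next theorem keeps the sixth powers while conditioning only on $W$. For the coordinates outside the set $I$ below, we use the argument of [9], in which $d_K$ appears on both sides of the estimate.

**Theorem 2.2**
*Under the assumptions of Theorem 2.1, let $I\subseteq[n]$ be arbitrary and put*
$$\rho=\frac1{\sigma^3}\Big(\sum_{j\in I}c_j^6\Big)^{1/2},\qquad b=\frac1{\sigma^3}\sum_{j\notin I}c_j^3 .$$
*Then, with the middle term read as $0$ when $\rho=0$,*
$$d_K(\sigma^{-1}W,Z)\le6\tau_W+45\sqrt\rho\,\log^{1/4}(e+1/\rho)+150\,b. \tag{10}$$
*In particular, a sequence of such statistics is asymptotically normal if $\tau_W\to0$ and $\sigma^{-6}\sum_{j}c_j^6\to0$.*

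*Proof*
Take $\sigma=1$ and write $d=d_K(W,Z)$. The bound is trivial for $\rho>1$, so suppose first that $0<\rho\le1$. Put
$$\ell=\log(e+1/\rho),\qquad\kappa=2+\sqrt{2\ell},\qquad\alpha=24b+4\sqrt{\kappa\rho},\qquad t=E(|W|-\kappa)_+^2 .$$

We begin by estimating $t$. Let $g$ be the odd $C^2$ function that vanishes on $[0,\kappa-2]$ and has $g'''=1$ on $(\kappa-2,\kappa-1)$, $g'''=-1$ on $(\kappa-1,\kappa)$, and $g'=1$ on $[\kappa,\infty)$. Then
$$wg(w)\ge(|w|-\kappa)_+^2,\qquad0\le g'(w)\le\mathbf 1_{\{|w|>\kappa-2\}},\qquad|g''|\le1,\qquad|g'''|\le1 .$$
The trapezoidal error for $\int g'$ on an interval of length $\delta$ is at most $\min\{\delta^3/12,\delta^2/4\}$. Apply the first two identities in the proof of Lemma 2.4 to $g(W)$, using the cubic bound for $j\in I$ and the quadratic bound for $j\notin I$. Lemma 2.1 gives $|E[Wg(W)]-E[Tg'(W)]|\le\rho+b$. Since $P(|W|>\kappa-2)\le2d+e^{-\ell}\le2d+\rho$, we conclude that
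$$t\le2d+\tau_W+2\rho+b. \tag{11}$$

Split $R=R_1+R_2$ according as $j\in I$ or $j\notin I$. Let $f_0$ be $f$ truncated at $\pm\kappa$, and let $f_1=f-f_0$. By Lemma 2.1,
$$V_f\le V_{f_0}+V_{f_1}\le\pi\kappa/\sqrt2+V_{f_1},\qquad EV_{f_1}^2\le t.$$
Because $\alpha^2/r^2\le1$, we have $E[V_{f_1}\alpha^2/r^2]\le(t+p)/2$. Arguing as in (9), and using $\alpha^2\ge16\kappa\rho$ and $\kappa\ge2+\sqrt2$, we find
$$R_1\le\frac{(2\pi\kappa+\sqrt2)p+\sqrt2\,t}{16\kappa}\le\frac p2+\frac t{36}. \tag{12}$$

For $j\notin I$, consider $m_j(w)=\min\{c_j,4c_j^3/r(w,\alpha)^2\}$. Its integral is at most $8c_j^2$. It is unimodal with maximum at most $2c_j^2/\alpha$, so its total variation is at most $4c_j^2/\alpha$. Integration by parts gives $Em_j(W)\le8c_j^2/\sqrt{2\pi}+4c_j^2d/\alpha$. Hence
$$R_2\le\frac12\sum_{j\notin I}c_jEm_j(W)\le\frac85b+\frac d{12}. \tag{13}$$

Insert (11)–(13) into (6), where $\beta=0$ and $\tau=\tau_W$, and take the supremum over $z$. As $\kappa\le(2+\sqrt2)\sqrt\ell$ and $\rho\le1$, the result is
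$$d\le\frac5{12}d+\frac{37}{12}\tau_W+25\sqrt\rho\,\ell^{1/4}+85b ,$$
which implies (10). If $\rho=0$, then $b>0$ and $R_1=0$, and (10) follows from (6) and (13) with $\alpha=24b$. For the last assertion, take $I=[n]$. □

The choice $I=\emptyset$ in (10) recovers (1) with larger numerical constants.

We now show that the results are sharp for equal $c_j$. From here on, $X$ is uniform on $\{-1,1\}^n$ and $S=n^{-1/2}\sum_jX_j$. We assume $n=3m$, leaving at most two coordinates unused otherwise. If $x^{\oplus j}$ denotes $x$ with its $j$-th sign reversed, put
$$\partial_jg(x)=\tfrac12x_j\big(g(x)-g(x^{\oplus j})\big),\qquad\nabla g=(\partial_jg)_{j\le n}.$$
Then $\Gamma(g,h)=\nabla g\cdot\nabla h$, $MS=S$ and $|\nabla S|=1$. For $W=S+g$ with $g$ odd, we thus have $EW=0$ and
$$E[T|X]=1+\nabla S\cdot\nabla g+\nabla W\cdot\nabla Mg. \tag{14}$$

**Lemma 2.5**
*Let $\xi\in\mathbb R^n$, $Y=\xi\cdot X$ and $\lambda=\sum_j\sin^2\xi_j\ge1$. Then*
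$$\partial_j\sin Y=\sin\xi_j\cos(Y-\xi_jX_j)=\tfrac12\sin2\xi_j\cos Y+X_j\sin^2\xi_j\sin Y, \tag{15}$$
*and, for an absolute constant $C$,*
$$\|\lambda\nabla M\sin Y-\nabla\sin Y\|_2\le C,\qquad\|\nabla M\sin Y\|_2\le C/\sqrt\lambda. \tag{16}$$

*Proof*
Formula (15) follows from the addition formulas. Let $N$ be a sum of independent Bernoulli variables with means $\sin^2\xi_j$. Since $e^{iY}=\prod_j(\cos\xi_j+iX_j\sin\xi_j)$, the Hoeffding components of $e^{iY}$ of order $k$ have total squared norm $P(N=k)$. The square of the first norm in (16) is therefore at most
$$E\Big[\frac{(\lambda-N)^2}N;\,N\ge1\Big]\le\frac2\lambda\mathrm{Var}(N)+\lambda^2P(N<\lambda/2)\le2+\lambda^2e^{-\lambda/8},$$
by Chernoff's bound [2]. The second estimate follows from the first and $|\nabla\sin Y|\le\sqrt\lambda$. □

**Example 2.1** (The rate is attained). *Let $s_n/n^{1/6}\to\infty$ and $s_n/\sqrt n\to0$. For all large $n$, there are centered statistics with $c_j=1$ and $\sigma\sim s_n$ such that*
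$$\frac{\sqrt{\mathrm{Var}(E[T|X])}}{\sigma^2}=o\Big(\frac{n^{1/4}}{\sigma^{3/2}}\Big),\qquad d_K(\sigma^{-1}W,Z)\ge c\,\frac{n^{1/4}}{\sigma^{3/2}},$$
*where $c>0$ is absolute.*

Put $a=(2s_n/\sqrt n)^{1/2}\to0$. Define small positive numbers $b$ and $\gamma$ by
$$\sin2b=2\sin2a,\qquad\tan2\gamma=\frac{2\sin4a-\sin4b}{2\cos4a+\cos4b}.$$
Then $b\sim2a$. The numerator equals $4\sin2a\,(\cos2a-\cos2b)\sim48a^3$, so $\gamma\sim8a^3$. Let $\xi_j=a$ for $j\le2m$ and $\xi_j=-b$ for $j>2m$, and let $\zeta_j=2\xi_j-\gamma$. The definitions of $b$ and $\gamma$ give
$$\sum_j\sin2\xi_j=\sum_j\sin2\zeta_j=0. \tag{17}$$
Set $Y=\xi\cdot X$, $Y'=\zeta\cdot X$ and
$$\theta=\gamma\sqrt n\asymp s_n^{3/2}n^{-1/4}\to\infty,\qquad W=S+\frac{\sin Y+\sin Y'}\theta .$$
We have $\mathrm{Var}(W)\to1$ and, for large $n$,
$$|\Delta_jW|\le\frac2{\sqrt n}+\frac{(12+o(1))a}\theta=\frac{3/4+o(1)}{s_n}\le\frac1{s_n}.$$
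The required statistic will be $s_nW$. By scaling, it suffices to show that the fluctuation term of $W$ is $o(1/\theta)$ and that its Kolmogorov error is at least $c/\theta$.

By (15) and (17), $\nabla S\cdot\nabla\sin Y=n^{-1/2}\sin Y\sum_jX_j\sin^2\xi_j$, whose $L^2$ norm is $O(a^2)$. The same estimate holds for $Y'$. For both $\xi$ and $\zeta$ we have $\lambda\asymp na^2\to\infty$, and $|\nabla W|\le1+Ca\sqrt n/\theta$. Hence (14) and (16) yield
$$\theta\,\|E[T|X]-1\|_2\le C\Big(a^2+\frac1{a\sqrt n}+\frac1\theta\Big)\to0 .$$

For the lower bound, let $t\in\mathbb R$ and $k,l\in\mathbb Z$. Then
$$Ee^{i(tS+kY+lY')}=\prod_j\cos\big(tn^{-1/2}+(k+2l)\xi_j-l\gamma\big).$$
If $(k,l)\ne(0,0)$, the first $2m$ factors have a common argument $y_n$ with $y_n\to0$ and $ny_n^2\to\infty$, so the product tends to $0$. Thus $(S,Y,Y')$, with the last two entries taken modulo $2\pi$, converges in law to $(Z,U,U')$. Here the three entries are independent, and $U,U'$ are uniform on the circle.

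Now $\theta W=2Y-Y'+\sin Y+\sin Y'$ and $|W-S|\le2/\theta$. For $\psi(w)=e^{i\theta w-w^2/2}$, it follows that
$$E\psi(W)\to Ee^{-Z^2/2}\;Ee^{i(2U+\sin U)}\;Ee^{i(-U'+\sin U')}=\frac{J_2(1)J_1(1)}{\sqrt2}>0,$$
where $J_k$ are the Bessel functions. On the other hand, $E\psi(\|W\|_2Z)\to0$. Integration by parts gives
$$|E\psi(W)-E\psi(\|W\|_2Z)|\le d_K(W/\|W\|_2,Z)\int|\psi'| ,$$
and $\int|\psi'|\le\sqrt{2\pi}\,\theta+2$. The lower bound follows.

Consequently, the order of the remainder in (7) cannot be lowered in this range. This remains true if $3\tau_X$ is replaced by any fixed multiple of $\sigma^{-2}\sqrt{\mathrm{Var}(E[T|X])}$. At the endpoint $\sigma\asymp\sqrt n$, the statistic $\frac12\sum_jX_j$ has $\tau_X=0$ and Kolmogorov error of order $n^{-1/2}$.

**Example 2.2** (No central limit theorem at the scale $n^{1/6}$). *For every $K>0$ there are centered statistics with $c_j=1$ and $\sigma\ge Kn^{1/6}$ for all large $n$, such that $\sigma^{-4}\mathrm{Var}(E[T|X])\to0$ while $\sigma^{-1}W$ has a non-normal limit law.*

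For an odd $2\pi$-periodic function $h$, let $H$ be its primitive with mean zero, and let $\langle h^2\rangle$ be the mean of $h^2$ over a period. We first find small nonzero solutions of
$$\mathcal F(v,h):=h'''+vh'-Hh'-\langle h^2\rangle=0,\qquad v\in\mathbb R. \tag{18}$$

We use the Crandall-Rabinowitz theorem [5, Theorem 1.7] in the following form. Let $\mathcal A,\mathcal B$ be Banach spaces and let $\mathcal F:\mathbb R\times\mathcal A\to\mathcal B$ be smooth, with $\mathcal F(v,0)=0$ for all $v$. Suppose that $D_h\mathcal F(1,0)$ has a one-dimensional kernel spanned by $h_0$, and that its range has codimension one and does not contain $\partial_vD_h\mathcal F(1,0)h_0$. Then every neighborhood of $(1,0)$ contains a zero of $\mathcal F$ with $h\ne0$.

Take for $\mathcal A$ the odd periodic $C^3$ functions, and for $\mathcal B$ the even continuous periodic functions with mean zero. Since $\langle Hh'\rangle=-\langle h^2\rangle$, the map (18) takes values in $\mathcal B$. Its linearization $h\mapsto h'''+h'$ has kernel spanned by $h_0=\sin$. Its range consists of the elements of $\mathcal B$ orthogonal to $\cos$, while $\partial_vD_h\mathcal F(1,0)h_0=\cos$. The theorem applies, and we fix a solution with $0<\|h'\|_\infty\le1/(5K)$. By (18), $h$ is smooth.

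Let $a=(3/4)^{1/3}$. Put $a_j=2a$ for $j\le m$ and $a_j=-a$ for $j>m$, and define
$$\xi_j=a_jn^{-1/6}+vn^{-1/2},\qquad Y=\xi\cdot X,\qquad W=S+h(Y).$$
Then $n^{-1/2}\sum_j\xi_j=v$, $n^{-1/2}\sum_j\xi_j^3\to3/2$ and $|\xi|\asymp n^{1/3}$. As in Example 2.1, $W$ converges in law to $Z+h(U)$, and $\mathrm{Var}(W)\to1+\langle h^2\rangle$. If this limit were normal, division of characteristic functions would show that $h(U)$ is normal. That is impossible, since $h(U)$ is bounded and nonconstant. For large $n$,
$$|\Delta_jW|\le2n^{-1/2}+2\|h'\|_\infty|\xi_j|\le K^{-1}n^{-1/6}.$$
So $Kn^{1/6}W$ has the required differences and variance, and it remains to evaluate (14).

Taylor's formula gives
$$\partial_j[h(Y)]=\xi_jh'(Y)-X_j\xi_j^2h''(Y)+\tfrac23\xi_j^3h'''(Y)+O(n^{-2/3}).$$
Since $\|n^{-1/2}\sum_jX_j\xi_j^2\|_2\to0$, we obtain
$$\nabla S\cdot\nabla[h(Y)]=vh'(Y)+h'''(Y)+o(1)\quad\text{in }L^2. \tag{19}$$

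Write $h(y)=\sum_{k\ge1}b_k\sin ky$, so that $H(y)=-\sum_kk^{-1}b_k\cos ky$ and $\sum_kk^2|b_k|<\infty$. Uniformly on the cube, $\nabla W=h'(Y)\xi+o(|\xi|)$. For fixed $k$, Lemma 2.5 gives
$$\nabla M\sin kY=\frac{\cos kY}{k|\xi|^2}\,\xi+o(1/|\xi|)\quad\text{in }L^2 .$$
Hence $\nabla W\cdot\nabla M\sin kY=k^{-1}h'(Y)\cos kY+o(1)$ in $L^2$.

To sum over $k$, we check that $\|\nabla W\cdot\nabla M\sin kY\|_2\le Ck^2$ for all $k$ and all large $n$. If $k\max_j|\xi_j|\le1$, then $\sum_j\sin^2k\xi_j\ge|\xi|^2/2$, and (16) bounds the norm by a constant. Otherwise $k\ge n^{1/6}/2$, and Lemma 2.1(ii) bounds it by $C|\xi|\le C'k^2$. Dominated convergence now gives
$$\nabla W\cdot\nabla M[h(Y)]=-h'(Y)H(Y)+o(1)\quad\text{in }L^2. \tag{20}$$
Combining (14), (18), (19) and (20), we find that $E[T|X]\to1+\langle h^2\rangle$ in $L^2$, as required.

Thus, for $c_j=1$, the condition $\sigma/n^{1/6}\to\infty$ supplied by Theorem 2.2 cannot be weakened to $\sigma\ge Kn^{1/6}$ for any constant $K$.
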